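\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{On mixing times and computational hardness of\\ Bayesian changepoint models with variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

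\begin{document}
\maketitle

\begin{abstract}
Linear models with unknown change points and unknown active covariates are commonly fitted by Gibbs sampling, but the existing theory describes the posterior and not the time needed to reach it. We study this time for $n$ observations, $p$ well conditioned Gaussian covariates, $K$ segments and $s$ active covariates, with bounded coefficient vectors and known noise variance. The spike-and-slab prior has Zellner slabs and a cap on the model size, and charges $\kappa=a\log(np)$ per parameter for a large constant $a$. Suppose that the squared coefficients of each active covariate sum over time to a large multiple of $\kappa Ks$. Then a Gibbs sampler that sums out the change points mixes in polynomial time, with no condition on spacings or jump sizes. In the same setting, for large $K$ and a cap of order $s$, the worst-case mixing time is $\exp\{\Theta(\kappa(K+s))\}$ for the single-site sampler, and $\exp\{\Theta(\kappa K)\}$ when the change points are drawn as a block. If the signal requirement is lowered to $\kappa Ks^{1-\gamma}$ for any $\gamma\in(0,1)$, no polynomial-time algorithm samples the posterior unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with independent standard normal covariates. For a given covariate set of bounded size, the single-site sampler has polynomial relaxation time for every data set.
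\end{abstract}

\section{Introduction}

Regressions in economics and the social sciences often involve many candidate covariates, whose effects shift at unknown times. The analyst wants to learn which covariates matter and when their effects changed. A Bayesian treatment attaches an indicator to each covariate and to each time point, and explores their joint posterior with a Markov chain. Statistical guarantees for this posterior are of practical use only if the chain reaches it.

Bayesian changepoint computation has a long history. \citet{yao} and \citet{bh92} showed that the posterior factorizes over segments and can be summed by recursion, and \citet{fearnhead} developed exact simulation on this basis. Gibbs sampling of the indicators \citep{bh93} and reversible jump moves \citep{green} are widely used, particularly when a parameter shared by all segments destroys the factorization. An unknown set of covariates is such a parameter.

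For high-dimensional changing regressions, \citet{lee} and \citet{rinaldo} study penalized estimators, and \citet{dzb} propose a Bayesian method. Our starting point is the model of \citet{gd}, in which all segments share one set of covariates and have separate coefficients. They prove consistency of Bayes factors and posterior odds for a fixed number of change points, and report that Gibbs sampling is efficient in their examples. We ask when it is efficient, and when any algorithm can be.

\subsection{Recent theoretical results}

The relevant theory has two strands. The first concerns the changepoint posterior itself: see \citet{lian} and \citet{ms} for piecewise constant means, and \citet{gd} for regression. These results do not bound mixing times.

The second concerns computation without change points. \citet{ywj} prove rapid mixing for variable selection under a $g$-prior and a polynomially small inclusion probability. Theirs is the closest work to ours, and we borrow both their kind of prior and their use of paths that climb to the true model. \citet{kstz} give recent samplers for the spike-and-slab posterior of a static regression, and \citet{kr} study mixing for Bayesian regression trees. Hardness results for variable selection, such as \citet{fkt} and \citet{ga}, encode a hard problem in the design matrix. We know of no earlier mixing bound or hardness result for the joint posterior of change points and covariates. The static theory does not apply directly: step functions with neighboring jumps are almost collinear, and here the covariates and the change points multiply each other's cost.

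\subsection{Our contributions and outline}

We use the prior of Section~\ref{sec:frame}, which charges $\kappa=a\log(np)$ per parameter. Items (ii)--(iv) assume that $a$ is large, that the covariates are Gaussian and well conditioned, that the coefficient vectors are bounded, and that the model size is suitably capped.
\begin{enumerate}
\item For every product partition posterior and every data set, we bound the relaxation time of the single-site sampler in terms of the largest cost of one extra change point. The bound is polynomial for a given covariate set of bounded size.
\item We show that summing out the change points gives polynomial mixing for growing $K$ and $s$, provided each active covariate has signal energy at least a constant multiple of $\kappa Ks$. The change points may be arbitrarily close together or too weak to detect.
\item Under the same condition, we determine the order of the logarithm of the worst-case mixing time of the single-site and blocked samplers. Two active covariates are enough to make every sampler that alternates between covariates and change points exponentially slow in $K$.
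\item We show that the factor $s$ in the signal condition cannot be replaced by $s^{1-\gamma}$ for any polynomial-time sampler, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard data sets come from the model itself, with independent standard normal covariates.
\end{enumerate}
Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} describes the examples behind the lower bounds, and the Appendix contains the proofs.

\section{Mathematical Framework}\label{sec:frame}

We observe $y_i=x_i'\beta_i+\eps_i$ for $i=1,\dots,n$, where $x_i\in\mathbb{R}^p$ and the $\eps_i$ are independent $\N(0,1)$. The coefficient sequence is fixed. Put
\[
D^*=\{i:\beta_i\ne\beta_{i+1}\},\qquad E_j=\sum_{i=1}^n\beta_{ij}^2,\qquad S^*=\{j:E_j>0\}.
\]
There are $K=|D^*|+1$ true segments and $s=|S^*|\ge1$ active covariates. We call $E_j$ the \emph{energy} of covariate $j$, and write $E_{\min}=\min_{j\in S^*}E_j$. Throughout, $L=\log(np)$ and $\kappa=aL$.

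\subsection{Changing linear model with variable selection}

A model is a pair $(S,D)$, where $S\subseteq[p]=\{1,\dots,p\}$ and $D\subseteq[n-1]$. The set $D$ cuts $[n]$ into segments, with a cut after each of its elements. For an interval $P$, let $X_{P,S}$ be the corresponding submatrix of the design and $\Pi_{P,S}$ the projection onto its column space.

\textbf{Prior.} The indicators of $j\in S$ and of $i\in D$ are independent, each with odds $e^{-\kappa}$, conditioned on $|S|\le q$. Given $(S,D)$, the mean vectors on the segments $P$ are independent $\N(0,g\,\Pi_{P,S})$, where $1+g=e^{2\kappa}$.

This is the hierarchy of \citet{gd} with two differences. The slab is Zellner's in place of an independent normal one, and the hyperparameters are powers of $np$, as in \citet{ywj}. Define
\[
R_P(S)=\|(I-\Pi_{P,S})y_P\|^2,\qquad c_P(S)=1+\operatorname{rank}X_{P,S},
\]
and let $R(S,D)$ and $c(S,D)$ be their sums over the segments of $D$. We write $\pi(S,D)$ for the posterior and $f(S)=\sum_D\pi(S,D)$ for its marginal.

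\subsection{Three Gibbs samplers}

The coefficients are integrated out. A \emph{pair update} picks $(j,j')$ uniformly from $[p]^2$ and redraws the inclusion indicators of $j$ and $j'$ from their conditional law. It can thus add, delete or swap covariates.

The \emph{single-site sampler} makes a pair update given $D$ with probability $1/2$. Otherwise it redraws the indicator of a uniformly chosen time point. The \emph{blocked sampler} is the same, except that in the second case it redraws all of $D$ given $S$. The \emph{collapsed sampler} runs on $S$ alone and makes pair updates with respect to $f$; at the end it draws $D$ given $S$. Collapsing is a classical device \citep{liu}.

Let $\tmix$ be the number of steps needed to come within total variation distance $1/4$ of the target from every starting state. The relaxation time is $\trel=\sup_\psi\Var(\psi)/\cE(\psi)$, where $\cE$ is the Dirichlet form. For a Gibbs sampler, $\cE(\psi)$ is the expected conditional variance of $\psi$ given the variables that are not redrawn.

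\section{Theoretical Properties}\label{sec:theory}

We first record the form of the posterior.

\begin{proposition}\label{prop}
With $\vartheta=g/(1+g)$, we have $\pi(S,D)\propto e^{-H(S,D)}$, where
\[
H(S,D)=\kappa\{|S|+c(S,D)\}+\tfrac{\vartheta}{2}R(S,D).
\]
For each $S$, one can compute $\sum_De^{-H(S,D)}$ and draw $D$ given $S$ in $O(n^2q^3)$ arithmetic operations.
\end{proposition}

The next result needs no assumption on the data.

\begin{theorem}\label{thm:any}
Let $\nu(D)\propto\prod_Pw(P)$, where the product is over the segments of $D$ and $w>0$. Suppose that $w(P\cup P')\le\Lambda\,w(P)w(P')$ for all adjacent intervals $P,P'$. Then the Gibbs sampler that redraws the indicator of one uniformly chosen time point satisfies
\[
\trel\le2n^2(1+\Lambda)^3 .
\]
For $\nu=\pi(\cdot\mid S)$ one may take $\Lambda=e^{\kappa(|S|+1)}$, whatever $X$ and $y$ are.
\end{theorem}

\begin{remark}
\textbf{The mean model.} Take unit noise variance, independent $\N(0,V)$ segment means and prior odds $\omega\le1$ for a change point. Then
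\[
w(P)=\omega(1+V|P|)^{-1/2}\exp\Big[-\tfrac12\min_b\Big\{\sum_{i\in P}(y_i-b)^2+b^2/V\Big\}\Big].
\]
Using the minimizer for $P\cup P'$ on both pieces gives $\Lambda=\omega^{-1}(1+Vn)^{1/2}\exp\{\|y\|_\infty^2/(2V)\}$. The relaxation time is therefore polynomial when $V$ is fixed, $1/\omega$ is polynomial and $\|y\|_\infty^2=O(\log n)$, however many modes the posterior has.
\end{remark}

For the joint posterior we fix $\phi\in(0,1]$ and $B\ge1$, and make the following assumptions.
\begin{itemize}
\item[(A1)] The $x_i$ are independent $\N(0,\Sigma)$ and independent of the errors. The eigenvalues of $\Sigma$ lie in $[\phi,1]$, and $\|\beta_i\|\le B$ for all $i$.
\item[(A2)] The cap satisfies $\min(p,C_*s)\le q\le n/(C_*L)$.
\item[(A3)] $E_{\min}\ge C_*\kappa Ks$.
\end{itemize}
The theorems below hold for a suitable constant $C_*\ge1$ and all $a\ge a_0$. These two constants, and the positive constants $C$, $c_0$ and $K_0$, depend only on $\phi$ and $B$. Note that (A1) and (A3) force $n\ge C_*\kappa Ks^2/B^2$, while $p$ may be far larger than $n$.

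\begin{theorem}\label{thm:fast}
Under (A1)--(A3), the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item The collapsed sampler has $\trel\le16p^2q$ and $\tmix\le C\kappa np^2q$.
\item With posterior probability at least $1-1/n$, we have $S=S^*$, and $D$ meets $(\tau-v,\tau+v)$ for all integers $\tau,v$ such that $(\tau-v,\tau]$ and $(\tau,\tau+v]$ each lie in a true segment and $v\|\beta_{\tau+1}-\beta_\tau\|^2\ge C_*\kappa s$.
\end{enumerate}
\end{theorem}

Part (ii) shows that the sampled distribution finds the covariates and locates every sufficiently strong change. For the other two samplers the bounds are much larger.

\begin{theorem}\label{thm:upper}
Under (A1)--(A3), with probability at least $1-1/n$, the blocked sampler has $\tmix\le e^{9\kappa K}$ and the single-site sampler has $\tmix\le e^{12\kappa(K+q)}$.
\end{theorem}

These exponents reflect real obstacles, which affect whole classes of Markov chains.

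\begin{theorem}\label{thm:slow}
Let $\Sigma=I$. In each part let $q$ satisfy (A2) for the stated number of active covariates.
\begin{enumerate}
\item Let $p\ge2$ and $K_0\le K\le c_0n/\kappa$. There is a sequence with two active covariates and at most $K$ segments, satisfying (A1) and (A3), for which the following holds with probability at least $1-1/n$. Every Markov chain with stationary law $\pi$ that never changes $S$ and $D$ in the same step has $\tmix\ge e^{c_0\kappa K}$.
\item Let $s\le p$ and $3C_*\kappa s\le E\le c_0\sqrt n$. There is a sequence with $s$ active covariates, three segments and $E_{\min}\ge E$, satisfying (A1) and (A3), for which the following holds with probability at least $1-2/n$. Every Markov chain with stationary law $\pi$ that puts at most one new point into $D$ per step has $\tmix\ge e^{\kappa s/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) covers even the ideal sampler that draws $S$ given $D$, or $D$ given $S$, exactly. Part (ii) covers births, deaths and relocations of single change points. Now consider all sequences that satisfy (A1) and (A3) and have at most $K\ge K_0$ segments and at most $s$ active covariates, where $2\le s\le p$. Take $q$ of order $s$ satisfying (A2), and $n\ge C(\kappa K+\kappa^2s^2)$. The worst-case value of $\log\tmix$ is then of order $\kappa(K+s)$ for the single-site sampler and $\kappa K$ for the blocked sampler. For the collapsed sampler it is $O(\kappa)$.
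\end{remark}

Finally, we show that no algorithm can do much better than (A3). Here an algorithm reads the data to polynomially many binary digits, and $a$ is a fixed rational number.

\begin{theorem}\label{thm:hard}
Let $\gamma\in(0,1)$. Suppose that a randomized algorithm runs in time polynomial in $n$ and $p$, and outputs a set $S$ whose law given the data has expected total variation distance at most $1/4$ from $f$, whenever (A1) holds with $\Sigma=I$, (A2) holds, and
\[
E_{\min}\ge\kappa Ks^{1-\gamma}.
\]
Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:hard} concerns the computation of this posterior, and not the estimation of $S^*$ by other means. In the hard examples the posterior omits some active covariates, and the difficulty is to find out which. We have not extended Theorems~\ref{thm:fast}, \ref{thm:upper}, \ref{thm:slow} and \ref{thm:hard} to unknown noise variance, to small $a$, or to slabs of fixed variance.
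\end{remark}

\section{Examples}\label{sec:ex}

In all three examples $\Sigma=I$, and unspecified coefficients are zero. A \emph{square wave} with $k$ blocks of length $h$ and block energy $b^2h$ takes the values $b,-b,b,\dots$ on $k$ consecutive intervals of length $h$.

\subsection{Example 1: a covariate and its change points hide each other}

Let $k=\lfloor(K-1)/2\rfloor$, $h=\lfloor n/(2k)\rfloor$ and $M=3C_*$. Covariate $1$ follows a square wave on $(0,kh]$ and covariate $2$ follows one on $(kh,2kh]$. Both have $k$ blocks of energy $2M\kappa$.

Suppose a chain has found covariate $1$ and its change points. Adding covariate $2$ costs a parameter in every segment, and gains almost nothing without its own change points. Adding those change points gains nothing without covariate $2$.

\subsection{Example 2: a short episode}

Covariates $1,\dots,s$ have the constant coefficient $b_0=(10E/n)^{1/2}$. On an interval $J$ of length $\lceil4E\rceil$ in the middle of the sample, the coefficient of covariate $1$ is raised by $1/2$. The episode can be fitted only with two change points, and the first of these already costs $s+1$ parameters.

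\subsection{Example 3: a posterior that finds large independent sets}

Take a $3$-regular graph with vertex set $[r]$. Let $\theta$ be a small constant with $1/\theta$ an integer, and put
\[
p=q=s=\lceil(3r/\theta)^{1/\gamma}\rceil,\quad \lambda=\kappa s,\quad M=2/\theta,\quad k_0=sM\big(24/\theta-\tfrac12\big),\quad h=4s^5/\theta .
\]
Covariates $1,\dots,r$ represent the vertices. The others form the set $S_0$, and one of them is called the \emph{marker}. The time axis is a concatenation of the following zones.
\begin{itemize}
\item One \emph{anchor zone} of length $h$. Every covariate in $S_0$ has a constant coefficient with energy $40\kappa k_0s$.
\item One \emph{toll zone}. The marker follows a square wave with $k_0$ blocks of length $h$ and block energy $8\lambda$.
\item An \emph{edge zone} for each edge $\{j,j'\}$, made of $M$ periods of length $2h$. In each period the marker equals $\mu$ on the first half and $-\mu$ on the second, where $\mu^2h=8\lambda$. Covariate $j'$ equals $b$ on the first half and $-b$ on the second, where $b^2\theta h=8\lambda$. Covariate $j$ also goes from $b$ to $-b$, but switches $\theta h$ time points earlier.
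\item A \emph{filler zone} for each vertex $j$. Covariate $j$ follows a square wave with $\lceil k_0/r\rceil$ blocks of length $h$ and block energy $\theta\lambda$.
\end{itemize}
The anchor forces $S_0$ into the model. In an edge zone either endpoint can share the marker's change points, but the two endpoints together need an extra one per period. The toll leaves each vertex a small net reward. The fillers supply energy in pieces too small to pay for change points.

\section{Appendix}

Constants $C,C_1,C_2,c_2,\rho$ depend only on $\phi$ and $B$, and $C$ may change from line to line. We choose $C_*$ after these constants, and $a_0$ last. In particular $\vartheta\ge1/2$, and $CL$ is as small a fraction of $\kappa$ as we need. We write $S+j$ and $S-j$ for adding and removing an element. For each of the finitely many constants $\delta>0$ used below,
\begin{equation}\label{eq:sum}
\sum_{S,D}e^{-\delta\kappa(|S|+|D|+1)}\le e^{-\delta\kappa}(1+e^{-\delta\kappa})^{n+p}\le1 .
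\end{equation}
Note also that $c(S,D)\ge|D|+1$.

We use two standard bounds \citep[Chapters 12 and 7]{lp}. A reversible chain with nonnegative spectrum, such as each of our samplers, satisfies
\begin{equation}\label{eq:mix}
\tmix\le\lceil\trel\log(4/\pi_{\min})\rceil .
\end{equation}
Any chain with stationary law $\pi$ satisfies
\begin{equation}\label{eq:cond}
\tmix\ge\frac{\pi(\cA)}{4Q(\cA,\cA^c)}\qquad\text{if }\pi(\cA)\le\tfrac12,
\end{equation}
where $Q(\cA,\cA^c)$ is the stationary probability of a step from $\cA$ to $\cA^c$.

\section*{Proof of Proposition \ref{prop}}

Given $(S,D)$, the vectors $y_P$ are independent $\N(0,I+g\Pi_{P,S})$. This covariance has determinant $e^{2\kappa(c_P(S)-1)}$ and inverse $(1-\vartheta)I+\vartheta(I-\Pi_{P,S})$, which gives the formula for $H$. Put
\begin{equation}\label{eq:w}
w(P)=\exp\{-\kappa c_P(S)-\tfrac\vartheta2R_P(S)\}.
\end{equation}
Each $w(P)$ takes $O(q^3)$ operations once cumulative Gram matrices are stored. The recursion $Z_0=1$, $Z_i=\sum_{l<i}Z_l\,w((l,i])$ gives $\sum_De^{-H(S,D)}=e^{-\kappa|S|}Z_n$. Sampling its terms backwards from $i=n$ gives $D$, as in \citet{fearnhead}. \qed

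\section*{Proof of Theorem \ref{thm:any}}

We use the complementary-path encoding of \citet{js}, in the left-to-right form familiar from spin systems \citep{bkmp}. The interactions here have unbounded range, so we carry an extra change point along the path to separate its left and right parts.

By hypothesis $\nu(D+i)\ge\nu(D)/\Lambda$. Let $D,D'$ be independent draws from $\nu$. For $0\le i\le n$ put
\[
T_i=\{l\in D':l<i\}\cup\{i\}\cup\{l\in D:l>i\},
\]
where the points $0$ and $n$ are discarded. Then $T_0=D$ and $T_n=D'$.

Fix $1\le i<n$. For $F\ni i$, the probability that $D+i=F$ is at most $(1+\Lambda)\nu(F)$, and likewise for $D'$. On pairs $(F,F')$ that both contain $i$, exchanging the parts to the left of $i$ is a bijection. It preserves $\nu(F)\nu(F')$ by the product form. Since $T_i$ is a coordinate of the image of $(D+i,D'+i)$, we obtain
\[
\Pr(T_i=F)\le(1+\Lambda)^2\nu(F).
\]
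This is also true for $i=0,n$.

Let $\nabla_i\psi(F)=\psi(F+i)-\psi(F)$, with $\nabla_0=\nabla_n=0$. Because $T_i\cup\{i+1\}=T_{i+1}\cup\{i\}$,
\[
\psi(D')-\psi(D)=\sum_{i=0}^{n-1}\{\nabla_{i+1}\psi(T_i)-\nabla_i\psi(T_{i+1})\}.
\]
The Cauchy--Schwarz inequality gives
\[
\Var_\nu(\psi)=\tfrac12\mathbb{E}\{\psi(D')-\psi(D)\}^2\le2n(1+\Lambda)^2\sum_i\mathbb{E}_\nu(\nabla_i\psi)^2 .
\]
On the other hand,
\[
\cE(\psi)=\frac1{n-1}\sum_i\sum_{F\not\ni i}\frac{\nu(F)\nu(F+i)}{\nu(F)+\nu(F+i)}\{\nabla_i\psi(F)\}^2\ge\frac{\sum_i\mathbb{E}_\nu(\nabla_i\psi)^2}{n(1+\Lambda)} .
\]
This proves the bound. For the weights \eqref{eq:w}, splitting a segment does not increase $R$ and increases $c$ by at most $|S|+1$. This gives the stated $\Lambda$. \qed

\section*{Proof of Theorem \ref{thm:fast}}

For an interval $P$, define the approximation error
\[
A_P(S)=\min_{\operatorname{supp}b\subseteq S}\ \sum_{i\in P}(\beta_i-b)'\Sigma(\beta_i-b),
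\]
and let $\bar b_P(S)$ be the minimizer. Almost surely every $X_{P,S}$ has full rank, so that $c_P(S)=1+\min(|S|,|P|)$.

\begin{lemma}\label{lem:event}
Assume (A1). There is $C_1\ge1$ such that, with probability at least $1-e^{-L}$, the following hold for all intervals $P$ and all $S\subseteq[p]$.
\begin{enumerate}[label=(\alph*)]
\item $\|y_P\|^2+\|\eps_P\|^2\le C_1(|P|+L)$, and $\|X_{P,S}b\|^2\le C_1(|P|+|S|L)\|b\|^2$ for all $b$. If $|P|\ge C_1|S|L$, then also $\|X_{P,S}b\|^2\ge\frac\phi4|P|\|b\|^2$.
\item $R(S,D^*)-R(S,D)\le CL\{|S|+c(S,D)\}$ for all $D\supseteq D^*$.
\item $|R_P(S)-\|\eps_P\|^2-A_P(S)|\le C\{A_P(S)Lc_P(S)\}^{1/2}+CLc_P(S)$.
\item $\|y_P\|^2-R_P(S)\le C|P|\|\bar b_P(S)\|^2+CLc_P(S)$.
\item If $S\supseteq S^*$ and $|P|\ge C_1|S|L$, then $R_P(S^*)-R_P(S)\le CL|S\setminus S^*|$.
\end{enumerate}
The lemma remains true if $L$ is replaced by a larger number, or $S^*$ by a fixed superset.
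\end{lemma}

\begin{proof}
There are at most $e^{(m+2)L}$ pairs $(P,S)$ with $|S|=m$. For (a), (c) and (d) it therefore suffices to treat one pair with failure probability $Ce^{-u}$, where $u$ is a large multiple of $(|S|+1)L$. We use standard Gaussian and Bernstein bounds \citep{vershynin}.

Part (a) follows from chi-square tails and from the fact that the singular values of an $l\times m$ standard Gaussian matrix lie in $\sqrt l\pm(\sqrt m+\sqrt{2u})$ with probability at least $1-2e^{-u}$.

For (b), put $\xi_i=y_i-x_i'\bar b_P(S)$, where $P$ is the true segment containing $i$. The $\xi_i$ are independent centered normal variables of variance at most $1+B^2$, and are independent of the covariates in $S$. The vector $y-\xi$ lies in the linear space of the model $(S,D^*)$. So the left side of (b) is at most the squared norm of the projection of $\xi$ on the space of $(S,D)$, whose dimension is at most $c(S,D)$. A chi-square tail bound with $u$ a large multiple of $(|S|+|D|+1)L$, and a union bound, give (b).

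For (c) and (d), first suppose $|P|<C_1(|S|+1)L$. Then $|P|\le C_1Lc_P(S)$, and each of $R_P(S)$, $\|y_P\|^2$, $\|\eps_P\|^2$ and $A_P(S)$ is at most $CLc_P(S)$.

Otherwise $c_P(S)=|S|+1$ and $u\le C|P|$. Write $y_P=X_P\bar b_P(S)+\xi$, where $\xi_i=z_i+\eps_i$ and $z_i=x_i'\{\beta_i-\bar b_P(S)\}$. The variances of the $z_i$ are at most $4B^2$ and sum to $A_P(S)$. The normal equations give $\mathbb{E}X_{P,S}'\xi=0$. Bernstein's inequality on a $\frac12$-net of the unit sphere yields $\|X_{P,S}'\xi\|^2\le C|P|u$. By (a), $\|\Pi_{P,S}\xi\|^2\le Cu$. Together with (a), this proves (d).

Next, $z_i^2+2z_i\eps_i$ has sub-exponential norm at most $C\Var(z_i)^{1/2}$. Bernstein's inequality gives
\[
\big|\|\xi\|^2-\|\eps_P\|^2-A_P(S)\big|\le C\{A_P(S)u\}^{1/2}+Cu .
\]
Since $R_P(S)=\|\xi\|^2-\|\Pi_{P,S}\xi\|^2$, (c) follows.

For (e), let $\zeta=(I-\Pi_{P,S^*})y_P$. A covariate $j\notin S^*$ is a linear function of those in $S^*$, plus a normal variable of variance at most one that is independent of them and of $y$. Hence $(X_{P,j}'\zeta)^2\le CL\|\zeta\|^2$ for all $P$ and $j$, with the required probability. By (a),
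\[
R_P(S^*)-R_P(S)=\|\Pi_{P,S}\zeta\|^2\le\frac{4\|X_{P,S}'\zeta\|^2}{\phi|P|}\le CL|S\setminus S^*| .\qedhere
\]
\end{proof}

From now on we work on the event of Lemma~\ref{lem:event}. The next two lemmas describe the posterior of the change points for every covariate set, including wrong ones.

\begin{lemma}\label{lem:oracle}
For $|S|\le q$ we have $f(S)\le e^{2\kappa K(|S|+1)}\pi(S,D^*)$. Moreover, given $S$, with posterior probability at least $1/2$ at most $6K$ segments are longer than $|S|$.
\end{lemma}

\begin{proof}
Put $m=K(|S|+1)$. Then $c(S,D^*)\le m$, $c(S,D\cup D^*)\le c(S,D)+m$ and $R(S,D)\ge R(S,D\cup D^*)$. By Lemma~\ref{lem:event}(b),
\[
\pi(S,D)\le\exp\{2\kappa m-\tfrac34\kappa c(S,D)\}\,\pi(S,D^*).
\]
By \eqref{eq:sum}, $\sum_De^{\kappa c(S,D)/2}\pi(S,D)\le e^{2\kappa m}\pi(S,D^*)$. This gives the first claim. As $\pi(S,D^*)\le f(S)$, Markov's inequality gives $\pi\{c(S,D)>6m\mid S\}\le e^{-\kappa m}\le1/2$. Each segment longer than $|S|$ contributes $|S|+1$ to $c(S,D)$.
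\end{proof}

For $S\ne\emptyset$, call a segment \emph{short} if $|P|<|S|/2$ and \emph{long} if $|P|\ge2C_1|S|L$. Call $D$ \emph{regular} for $S$ if every segment is short or long and at least one is long. Short segments are fitted exactly and long ones are well conditioned. The intermediate lengths are the troublesome ones, and the posterior avoids them.

\begin{lemma}\label{lem:regular}
If $1\le|S|\le q$ and $n\ge4C_1|S|L$, then $\pi(D\text{ is regular}\mid S)\ge3/4$.
\end{lemma}

\begin{proof}
For each irregular $D$ we find $D'\subsetneq D$ with
\begin{equation}\label{eq:merge}
\pi(S,D)\le e^{-\kappa|D\setminus D'|}\pi(S,D').
\end{equation}
Summing then bounds the irregular mass by $\{(1+e^{-\kappa})^n-1\}f(S)\le f(S)/4$. Note that a segment that is not long has $|P|\le2C_1L\min(|S|,|P|)$.

Suppose that no segment is long, and let $d=\sum_P\min(|S|,|P|)$. Then $n\le2C_1Ld$, so $d\ge2|S|$. Take $D'=\emptyset$. This lowers $c$ by at least $|D|+d/2$, and raises $R$ by at most $\|y\|^2\le CLd$. Hence \eqref{eq:merge} holds.

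Otherwise there is a maximal run of non-long segments that contains a non-short one. Let $I$ be its union and $d$ the sum of $\min(|S|,|P|)$ over the run. Then $|I|\le2C_1Ld$ and $|S|\le2d$. The run is adjacent to a long segment $P_0$, whose least squares coefficient $\hat b$ has norm at most $C$ by Lemma~\ref{lem:event}(a). Let $D'$ merge the run with $P_0$. This lowers $c$ by $|D\setminus D'|+d$, and raises $R$ by at most
\[
\|y_I-X_{I,S}\hat b\|^2\le C(|I|+|S|L)\le CLd .
\]
Again \eqref{eq:merge} holds.
\end{proof}

The first part of the next lemma is the usual bound for forward selection; compare \citet{dk}.

\begin{lemma}\label{lem:step}
Let $\cQ$ be a family of $k\ge1$ disjoint intervals, each of length at least $C_1|S\cup S^*|L$. Put $R_\cQ=\sum_{P\in\cQ}R_P$ and $\Delta=R_\cQ(S)-R_\cQ(S\cup S^*)$. Let $m=|S^*\setminus S|$ and $t=|S\setminus S^*|$. There are constants $c_2\le1\le C_2$ such that:
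\begin{enumerate}
\item if $m\ge1$, some $j\in S^*\setminus S$ has $R_\cQ(S)-R_\cQ(S+j)\ge c_2\Delta/m$;
\item if $t\ge1$, some $j'\in S\setminus S^*$ has $R_\cQ(S-j')-R_\cQ(S)\le C_2(\Delta/t+kL)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $P\in\cQ$, and let $\Delta_P$ be its contribution to $\Delta$. Put $\zeta=(I-\Pi_{P,S})y_P$. By Lemma~\ref{lem:event}(a),
\[
\Delta_P\le\frac4{\phi|P|}\sum_{j\in S^*\setminus S}(X_{P,j}'\zeta)^2,\qquad R_P(S)-R_P(S+j)\ge\frac{(X_{P,j}'\zeta)^2}{2C_1|P|}.
\]
Summing over $P$ and averaging over $j$ proves (i).

Let $\hat b$ and $\hat b^*$ be the least squares coefficients on $P$ for $S$ and $S^*$. Setting one coordinate of $\hat b$ to zero shows that $R_P(S-j')-R_P(S)\le2C_1|P|\hat b_{j'}^2$. Comparing both fits with the fit for $S\cup S^*$, and using Lemma~\ref{lem:event}(a) and (e), we get
\[
\frac\phi4|P|\sum_{j'\in S\setminus S^*}\hat b_{j'}^2\le\|X_P(\hat b-\hat b^*)\|^2\le2\Delta_P+2\{R_P(S^*)-R_P(S\cup S^*)\}\le2\Delta_P+CLt .
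\]
Summing over $P$ and averaging over $j'$ proves (ii).
\end{proof}

Define the overlap of two covariate sets by $O(S,S')=\sum_D\min\{\pi(S,D),\pi(S',D)\}$.

\begin{lemma}\label{lem:ascent}
Assume (A1)--(A3). For every $S\ne S^*$ with $|S|\le q$ there is $S^+$ such that $|S^+|\le q$, $|S\triangle S^+|\le2$, $|S^+\triangle S^*|<|S\triangle S^*|$, and
\[
f(S^+)\ge e^{\kappa/2}f(S),\qquad O(S,S^+)\ge e^{-8\kappa K}f(S).
\]
\end{lemma}

\begin{proof}
Let $m,t$ be as in Lemma~\ref{lem:step}, and put $\rho=6C_2/c_2$.

\underline{\textbf{Case (i):}} $m=0$ or $t\ge\rho s$. Then $t\ge1$ and $|S\cup S^*|\le2|S|$. Fix a regular $D$, and apply Lemma~\ref{lem:step} to its $k$ long segments. For all covariate sets of size at least $|S|-1$, the short segments have zero residual and the same $c_P$.

If $C_2\Delta/t\le k\kappa$, delete the covariate $j'$ given by Lemma~\ref{lem:step}(ii). Then $H$ changes by at most
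\[
-\kappa(k+1)+\tfrac12(k\kappa+C_2kL)\le-\kappa .
\]

If $C_2\Delta/t>k\kappa$, then $m\ge1$ and so $t\ge\rho s$. Adding the covariate $j$ given by Lemma~\ref{lem:step}(i) lowers $R$ by at least $c_2\Delta/s\ge6C_2\Delta/t$. Now apply Lemma~\ref{lem:step}(ii) to $S+j$, whose value of $\Delta$ is no larger. The deletion raises $R$ by at most $2C_2\Delta/t$. The resulting swap leaves $|S|$ and $c$ unchanged and lowers $R$ by at least $4\kappa$. So it lowers $H$ by at least $\kappa$.

Thus every regular $D$ has a deletion or swap $S'$, closer to $S^*$, with $\pi(S',D)\ge e^\kappa\pi(S,D)$. There are at most $p^2$ candidates. By Lemma~\ref{lem:regular}, one of them, $S^+$, serves a set of $D$ of total mass at least $f(S)/(2p^2)$. Hence $f(S^+)\ge e^\kappa f(S)/(2p^2)$ and $O(S,S^+)\ge f(S)/(2p^2)$, which suffices.

\underline{\textbf{Case (ii):}} $m\ge1$ and $t<\rho s$. Then $|S|+1\le|S\cup S^*|\le\min\{p,(\rho+1)s\}\le q$. Let $\cQ$ consist of the true segments of length at least $C_1(\rho+1)sL$. The other true segments have total length at most $CKsL$, so
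\[
\sum_{P\in\cQ}A_P(S)\ge\phi\,mE_{\min}-CKsL .
\]
On a true segment, $R_P(S\cup S^*)\le\|\eps_P\|^2$. By Lemma~\ref{lem:event}(c), $R_P(S)\ge\|\eps_P\|^2+A_P(S)/2-CsL$. With (A3) this gives $\Delta\ge\phi\,mE_{\min}/4$; in particular $\cQ$ is not empty.

Take $S^+=S+j$, with $j$ from Lemma~\ref{lem:step}(i). Then $R(S,D^*)-R(S^+,D^*)\ge c_2\phi E_{\min}/4$. By Lemma~\ref{lem:oracle},
\[
\frac{f(S^+)}{f(S)}\ge\frac{\pi(S^+,D^*)}{f(S)}\ge\exp\Big\{\frac{c_2\phi}{16}E_{\min}-\kappa(K+1)-2\kappa K(\rho+1)s\Big\}\ge e^\kappa,
\]
once $C_*$ is large. Finally, if at most $6K$ segments of $D$ are longer than $|S|$, then $\pi(S^+,D)\ge e^{-\kappa(6K+1)}\pi(S,D)$. Lemma~\ref{lem:oracle} now gives the overlap bound.
\end{proof}

\underline{\textbf{Part (i) of the theorem.}} The edges $\{S,S^+\}$ form a tree rooted at $S^*$. Its depth is at most $q+s\le2q$, and each vertex has at most $p^2$ children. By Lemma~\ref{lem:ascent}, the subtree rooted at $S$ has mass at most $f(S)/(1-p^2e^{-\kappa/2})\le2f(S)$. In particular,
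\begin{equation}\label{eq:cons}
f(S^*)\ge1-p^2e^{-\kappa/2}.
\end{equation}
Applying the Cauchy--Schwarz inequality along the paths to the root gives
\begin{equation}\label{eq:tree}
\Var_f(\psi)\le\sum_Sf(S)\{\psi(S)-\psi(S^*)\}^2\le4q\sum_{S\ne S^*}f(S)\{\psi(S)-\psi(S^+)\}^2 .
\end{equation}

A pair $(j,j')$ partitions the covariate sets into classes that agree outside $\{j,j'\}$. The quantity $p^2\cE(\psi)$ is the sum, over pairs and classes, of $\min_z\sum_{S\in\text{class}}f(S)\{\psi(S)-z\}^2$. For any two members $S,S'$ of a class, this minimum is at least $\frac12\min\{f(S),f(S')\}\{\psi(S)-\psi(S')\}^2$. Assign each tree edge to a pair with $\{j,j'\}=S\triangle S^+$. A class then receives at most two edges, so
\begin{equation}\label{eq:pair}
\sum_{S\ne S^*}\min\{f(S),f(S^+)\}\{\psi(S)-\psi(S^+)\}^2\le4p^2\cE(\psi).
\end{equation}
Together, \eqref{eq:tree} and \eqref{eq:pair} give $\trel\le16p^2q$. By \eqref{eq:sum}, $\sum e^{-H}\le1$, while $H\le\kappa(q+2n)+\|y\|^2\le C\kappa n$. Hence $\log(1/\pi_{\min})\le C\kappa n$, and \eqref{eq:mix} gives the mixing bound.

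\underline{\textbf{Part (ii) of the theorem.}} Suppose that $D$ misses $(\tau-v,\tau+v)$, so that $P=(\tau-v,\tau+v]$ lies in one of its segments. Let $D'$ be $D$ together with those of $\tau-v,\tau,\tau+v$ that lie in $[n-1]$. We have $A_P(S^*)\ge\phi C_*\kappa s/2$. The residual sums of squares on the two halves of $P$ total at most $\|\eps_P\|^2$. By Lemma~\ref{lem:event}(c),
\[
R(S^*,D)-R(S^*,D')\ge\phi C_*\kappa s/4-CsL,
\]
while $c$ grows by at most $3(s+1)$. For large $C_*$, therefore, $\pi(S^*,D)\le e^{-\kappa}\pi(S^*,D')$. The map $D\mapsto D'$ is at most four-to-one. By \eqref{eq:cons} and a union bound over $(\tau,v)$, the posterior failure probability is at most $p^2e^{-\kappa/2}+4n^2e^{-\kappa}\le1/n$. \qed

\section*{Proof of Theorem \ref{thm:upper}}

For a function $\psi(S,D)$, put $\bar\psi(S)=\mathbb{E}_\pi(\psi\mid S)$ and $V=\sum_Sf(S)\Var_\pi(\psi\mid S)$. Then $\Var_\pi(\psi)=V+\Var_f(\bar\psi)$. Inserting $\psi(S,D)$ and $\psi(S^+,D)$ between $\bar\psi(S)$ and $\bar\psi(S^+)$ gives
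\begin{align*}
\tfrac13O(S,S^+)\{\bar\psi(S)-\bar\psi(S^+)\}^2
&\le f(S)\Var_\pi(\psi\mid S)+f(S^+)\Var_\pi(\psi\mid S^+)\\
&\quad+\sum_D\min\{\pi(S,D),\pi(S^+,D)\}\{\psi(S,D)-\psi(S^+,D)\}^2 .
\end{align*}
Sum over $S\ne S^*$. The first two terms contribute at most $(1+p^2)V$. The argument for \eqref{eq:pair}, applied for each $D$, bounds the last by $4p^2\cE_{\rm pair}(\psi)$, where $\cE_{\rm pair}$ is the Dirichlet form of the pair update given $D$. By \eqref{eq:tree} and the overlap bound of Lemma~\ref{lem:ascent},
\[
\Var_\pi(\psi)\le Cqp^2e^{8\kappa K}\{V+\cE_{\rm pair}(\psi)\}.
\]
The blocked sampler has Dirichlet form $\frac12(V+\cE_{\rm pair})$. The single-site sampler has Dirichlet form $\frac12(\cE_{\rm site}+\cE_{\rm pair})$, and Theorem~\ref{thm:any} gives $V\le16n^2e^{3\kappa(q+1)}\cE_{\rm site}(\psi)$. Both claims follow from \eqref{eq:mix}, since $C\kappa n^3p^2q\le e^\kappa$. \qed

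\section*{Proof of Theorem \ref{thm:slow}}

From here on $\Sigma=I$, so that
\[
A_P(S)=\sum_{i\in P}\|\beta_i\|^2-\sum_{j\in S}\frac1{|P|}\Big(\sum_{i\in P}\beta_{ij}\Big)^2 .
\]
We call the $j$th subtracted term the energy of $j$ \emph{explained} by $P$. The partial sums of a square wave lie in $[0,bh]$. Hence
\begin{equation}\label{eq:wave}
\text{a segment $P$ explains at most $b^2\min(|P|,h)$ of the energy of a square wave.}
\end{equation}
For an interval $I$, cut by $D$ into segments $P$, define
\[
G_I(S,D)=\sum_P\{\kappa c_P(S)+\tfrac\vartheta2R_P(S)\}-\tfrac\vartheta2\|\eps_I\|^2,\qquad
\bar G_I(S,D)=\sum_P\{\kappa c_P(S)+\tfrac12A_P(S)\}.
\]
Put $\bar H(S,D)=\kappa|S|+\bar G_{[n]}(S,D)$. This function is deterministic.

\begin{lemma}\label{lem:land}
Fix $\eta\in(0,1/10]$, and let $a$ be large in terms of $\eta$. For every nonempty set $\cS$ of models,
\[
\exp\{-(1+\eta)\min_{\cS}\bar H\}\le e^{\vartheta\|\eps\|^2/2}\sum_{\cS}e^{-H}\le\exp\{-(1-2\eta)\min_{\cS}\bar H\}.
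\]
For fixed $I$ and $S$, the sum of $e^{-G_I(S,D)}$ over any nonempty set of $D$ obeys the same bounds with $\bar G_I$ in place of $\bar H$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:event}(c), the arithmetic--geometric mean inequality and $1-\vartheta=e^{-2\kappa}$ give $|G_I-\bar G_I|\le\eta\bar G_I$. For the lower bound keep one term. For the upper bound use $\sum e^{-\eta\bar H}\le1$, or $\sum_De^{-\eta\bar G_I}\le1$, which follow from \eqref{eq:sum}.
\end{proof}

\underline{\textbf{Part (i).}} Consider Example 1. It has at most $2k+1\le3k$ segments and $E_1=E_2=2M\kappa k$, so (A3) holds. The amplitudes are at most one when $c_0$ is small.

Given $D$, let $n_1$ and $n_2$ count the segments of length at least two that meet $(0,kh]$ and $(kh,2kh]$, respectively. At most one segment is counted twice. By \eqref{eq:wave}, each explains at most $2M\kappa$ of the energy of either covariate. A singleton explains at most $1$, which is less than its own cost. Therefore
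\[
\bar H(S,D)/\kappa\ge(1+|S\cap\{1,2\}|)(n_1+n_2-1)+M\sum_{j=1,2}\big(k-n_j\mathbf{1}\{j\in S\}\big)_+ .
\]
Since $M\ge3$, considering $1\in S$ and $1\notin S$ in turn gives
\[
\bar H(S,D)/\kappa\ge
\begin{cases}
(M+2)k+n_2-2,&2\notin S,\\
(M+3)k-Mn_2-3,&2\in S.
\end{cases}
\]

Let $\cA=\{2\notin S\}$ and $\cS=\{\bar H/\kappa\ge(M+2)k+k/(2M)-3\}$. If $n_2\ge k/(2M)$, all models in $\cA$ with this $D$ belong to $\cS$. Otherwise all models in $\cA^c$ with this $D$ do. A step from $\cA$ to $\cA^c$ keeps $D$ fixed, so stationarity gives
\[
Q(\cA,\cA^c)\le\sum_D\min\Big\{\sum_{S\not\ni2}\pi(S,D),\ \sum_{S\ni2}\pi(S,D)\Big\}\le\pi(\cS).
\]
The model $(\{1\},\{h,2h,\dots,kh\})$ lies in $\cA$ and has $\bar H/\kappa=(M+2)k+3$. Take $\eta$ to be a small multiple of $M^{-2}$, and $K_0$ large. Lemma~\ref{lem:land} then gives $\pi(\cS)/\pi(\cA)\le e^{-\kappa k/(4M)}$. By \eqref{eq:cons}, $\pi(\cA)\le1/2$, and \eqref{eq:cond} completes the proof.

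\underline{\textbf{Part (ii).}} Consider Example 2. Here $E_{\min}\ge10E$, so (A3) holds. Also $\|\beta_i\|\le(10sE/n)^{1/2}+1/2\le1$ when $c_0$ is small. Let $\cA$ and $\cS$ be the sets of models with no change point, and with exactly one, in $(n/3,2n/3)$. Theorem~\ref{thm:fast}(ii) with $v=|J|$ gives $\pi(\cA)\le1/2$. A step out of $\cA$ lands in $\cS$, so $Q(\cA,\cA^c)\le\pi(\cS)$. We compare $\cS$ with $z_0=(S^*,\emptyset)\in\cA$.

Models with $S\not\supseteq S^*$ have $\bar H\ge5E$, whereas $\bar H(z_0)\le2E$. By Lemma~\ref{lem:land}, their total mass is at most $e^{-E}\pi(z_0)$.

For $S\supseteq S^*$, the residuals do not change if we replace $y_i$ by $\tilde y_i=y_i-b_0\sum_{j\le s}x_{ij}$. These data follow the model that contains only the episode, and we apply Lemma~\ref{lem:event} to them as well. For a model in $\cS$, every segment that meets $J$ has length at least $n/7$. For the new data, therefore,
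\[
\sum_P|P|\|\bar b_P(S)\|^2=\sum_P\frac{|P\cap J|^2}{4|P|}\le\frac{7|J|^2}{4n}\le1 .
\]
Lemma~\ref{lem:event}(d) gives $H(S,D)-\frac\vartheta2\|\tilde y\|^2\ge0.95\kappa\{|S|+c(S,D)\}$. Each side of the middle change point contributes at least $s+1$ to $c$, so $|S|+c(S,D)\ge3s+2$. On the other hand, $H(z_0)-\frac\vartheta2\|\tilde y\|^2\le\kappa(2s+1)$. By \eqref{eq:sum},
\[
\frac{\pi(\cS)}{\pi(z_0)}\le e^{-E}+e^{-0.9\kappa(3s+2)+\kappa(2s+1)}\le\tfrac14e^{-\kappa s/2}.
\]
Now apply \eqref{eq:cond}. \qed

\section*{Proof of Theorem \ref{thm:hard}}

We use the following fact \citep{ak,cc}. There is $\delta_0>0$ such that it is NP-hard to find, in a $3$-regular graph with independence number $\alpha$, an independent set of size at least $(1-\delta_0)\alpha$.

Consider Example 3 with $r$ large; decreasing $\gamma$, we may assume it is rational. Then $n=O(s^6)$ is polynomial in $r$, all $\|\beta_i\|\le1$, and (A2) holds. Counting the segments zone by zone gives
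\[
K\le1+k_0+\tfrac92Mr+(k_0+r)\le3k_0 .
\]
Each vertex has energy at least $\theta\lambda k_0/r\ge\theta\kappa Ks/(3r)\ge\kappa Ks^{1-\gamma}$, and the covariates in $S_0$ have more. So the supposed algorithm must succeed on these data.

We take $\eta=\theta^2$ in Lemma~\ref{lem:land}. The constants in $O(\cdot)$ below do not depend on $\theta$ or $a$. A model that omits an element of $S_0$ has $\bar H\ge20\kappa k_0s$, while $\bar H(S^*,D^*)\le9\kappa k_0s$. Such models have total posterior mass $o(1)$.

It remains to consider $S=S_0\cup U$ with $U\subseteq[r]$. Put $\lambda_S=\kappa(|S|+1)$. Since $r\le\theta s$, we have $\lambda_S=\lambda\{1+O(\theta)\}$ and $\lambda_S\le2\lambda$. For a zone $I$, let $F_I(S)=-\log\sum_De^{-G_I(S,D)}$.

The sum of $e^{-H(S,D)}$ over those $D$ that contain all zone boundaries factorizes over the zones. As in the proof of Theorem~\ref{thm:any}, forcing one boundary into $D$ loses a factor of at most $1+e^{\lambda_S}$. There are $O(r)$ zones, so
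\begin{equation}\label{eq:zones}
-\log f(S)=\text{const}+\sum_IF_I(S)+O(\lambda r).
\end{equation}
Here and below, ``const'' does not depend on $U$. Note that $\theta M=2$.

\underline{\textbf{Part 1: anchor and filler zones.}} In the anchor zone, $0\le\min_D\bar G_I\le\lambda_S$. Hence $F_I(S)=O(\lambda)$.

In a filler zone, \eqref{eq:wave} gives $|P|\|\bar b_P(S)\|^2\le\min(|P|,\theta\lambda)\le(1+2\theta\kappa)c_P(S)$. For small $\theta$ and large $a$, Lemma~\ref{lem:event}(d) then gives $0\le\|y_P\|^2-R_P(S)\le\kappa c_P(S)$. Using \eqref{eq:sum} on one side and $D=\emptyset$ on the other, we find
\[
0\le F_I(S)-\tfrac\vartheta2(\|y_I\|^2-\|\eps_I\|^2)\le\lambda_S .
\]
Thus $F_I(S)=\text{const}+O(\lambda)$.

\underline{\textbf{Part 2: edge zones.}} Let $W=8M\lambda/\theta$. This is half the energy of either endpoint in the zone. We claim that
\begin{equation}\label{eq:edge}
F_I(S)=2M\lambda+W|\{j,j'\}\setminus U|+M\lambda\,\mathbf{1}\{j,j'\in U\}+O(\lambda).
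\end{equation}
By Lemma~\ref{lem:land} it suffices to prove this for $\min_D\bar G_I$, because $\eta W=O(\lambda)$. Each excluded endpoint contributes exactly $W$ to $\bar G_I$, whatever $D$ is. We bound the remainder.

For the upper bound, if $j\notin U$, cut at the marker's jumps. This gives $2M$ segments and an exact fit. If $j,j'\in U$, cut at all jumps, which gives $3M$ segments and an exact fit. If only $j$ is in $U$, cut at its jumps. This gives $2M$ segments, and the marker's approximation error is at most $4\mu^2\theta hM=O(\lambda)$.

For the lower bound, surround each of the marker's $2M-1$ jumps by a window with $h/4$ points on either side. If $j,j'\in U$, instead surround each of their $3M-1$ jumps by a window with $\theta h/4$ points on either side. In both cases the windows are at least $s$ apart. On each window, some included coefficient has squared deviation $4\lambda$ from its mean.

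A window lying inside one segment thus adds at least $2\lambda\ge\lambda_S$ to $\bar G_I$. If $N'$ windows are cut by $D$, then $c\ge(N'-1)(|S|+1)$. With $N$ windows in all, the remainder is therefore at least $(N-1)\lambda_S$. Since $M\lambda_S=M\lambda+O(\lambda)$, \eqref{eq:edge} follows.

\underline{\textbf{Part 3: the toll zone.}} We claim that
\begin{equation}\label{eq:toll}
F_I(S)=F_I(S_0)+\kappa k_0|U|+O(\lambda r).
\end{equation}
Lemma~\ref{lem:land} is too coarse to approximate the two sides separately, so we compare them partition by partition.

Let $\nu_S(D)\propto e^{-G_I(S,D)}$. We have $\min_D\bar G_I\le k_0\lambda_S$. By Lemma~\ref{lem:land},
\begin{equation}\label{eq:typ}
\bar G_I(S,D)\le(1+5\eta)k_0\lambda_S
\end{equation}
with $\nu_S$-probability at least $3/4$. Such a $D$ has at most $(1+5\eta)k_0$ segments of length at least $|S|$.

Let $k$ be the number of its long segments. By \eqref{eq:wave}, a long segment explains at most $8\lambda$ of the marker's energy. Any other segment explains at most $16C_1\lambda sL/h\le1$, which is less than its cost. Hence $\bar G_I\ge k\lambda_S+4\lambda(k_0-k)$, and \eqref{eq:typ} forces $k\ge(1-5\eta)k_0$.

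If $D$ satisfies \eqref{eq:typ} for $S_0$, then $G_I(S,D)-G_I(S_0,D)\le(1+5\eta)\kappa k_0|U|$. Summing over these $D$ gives
\[
F_I(S)-F_I(S_0)\le(1+5\eta)\kappa k_0|U|+\log2 .
\]

For the converse, apply Lemmas~\ref{lem:event} and \ref{lem:regular} to the data of this zone, with the same $L$ and with $S_0$ in the role of $S^*$. With $\nu_S$-probability at least $1/2$, $D$ is regular for $S$ and satisfies \eqref{eq:typ}. Removing $U$ does not affect the short segments, because $|S|/2\le|S_0|$. On each long segment it saves $\kappa|U|$, and it raises the residual by at most $CL|U|\le\eta\kappa|U|$, by Lemma~\ref{lem:event}(e). Summing over these $D$ gives
\[
F_I(S)-F_I(S_0)\ge(1-6\eta)\kappa k_0|U|-\log2 .
\]
Since $\eta\kappa k_0=O(\lambda)$, \eqref{eq:toll} follows.

\underline{\textbf{Part 4: the reduction.}} Let $e(U)$ be the number of edges inside $U$. Every vertex has degree three, and $\kappa k_0=3W-M\lambda/2$. Combining \eqref{eq:zones}--\eqref{eq:toll} with Part 1, we obtain, with probability $1-o(1)$ and for all $U$,
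\[
-\log f(S_0\cup U)=\text{const}-\frac{M\lambda}2\{|U|-2e(U)\}+O(\lambda r).
\]
There are $2^r\le e^{\lambda r}$ sets $U$, and $M/2=1/\theta$. Comparison with a maximum independent set shows that, with posterior probability $1-o(1)$,
\[
|U|-2e(U)\ge\alpha-O(\theta r).
\]
Deleting one endpoint of every edge inside $U$ leaves an independent set of at least this size. As $\alpha\ge r/4$, the size is at least $(1-\delta_0)\alpha$ when $\theta$ is small.

Given the graph, the rounded data can be simulated in polynomial time up to total variation error $o(1)$. The supposed algorithm therefore yields such an independent set with probability at least $3/4-o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\end{document}
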